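# A Four-Fifths Law for Fair Data Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair data representation must be fixed before its uses are known, and in high dimension it is often designed from group means and covariances alone. We determine the cost of these two restrictions, up to about two percentage points, when the sensitive groups are log-concave. In every dimension and for any number of groups, we construct an encoder whose output is exactly independent of the sensitive variable. Within every group, it reproduces every linear score with correlation above $\sqrt{4/5}$. It follows that (1) at every disparity level, the optimal utility lies between $4/5$ of its Gaussian prediction and that prediction; (2) when the groups share a covariance, one representation attains $4/5$ of the optimal post-processing utility for all linear tasks at once; (3) in neither statement can $4/5$ be raised above $0.816$. The proof shows that the linear part of Brenier's map from a Gaussian to a log-concave measure carries more than four fifths of its variance.

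## 1 Introduction

A data curator who wants statistical parity can release features that are independent of the sensitive variable [13, 27]. Every model applied to the release is then fair, whoever trains it. The difficulty is to keep the release useful for tasks the curator has not seen.

For one known task with squared loss, the answer is understood. The optimal fair predictor moves the group distributions of the regression function to their Wasserstein barycenter [2, 10, 20]. This post-processing must be repeated for each task, and barycenters are hard to compute in high dimension [3].

Xu and Strohmer [26] proposed to repair the data once, using affine maps. Their *pseudo-barycenter* gives every group the mean and covariance that the barycenter would have if the groups were Gaussian. For non-Gaussian groups it equalizes only two moments. Their work raises two questions. How much of the utility predicted by this Gaussian calculation survives when parity is enforced exactly? And how close can a single representation come to task-by-task post-processing?

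The goal of this paper is to answer both questions for log-concave groups, with constants that depend on neither the dimension nor the number of groups.

### 1.1 Optimization Problems with an Exact Independence Constraint

Let $X\in\mathbb R^d$ be the features and let $Z$, with law $\lambda$, be the sensitive variable. A *representation* $R$ is a measurable function of $(X,Z)$ and, possibly, independent noise. It is *fair* if $R\perp Z$. Following [26], the Wasserstein disparity of an $\mathbb R^d$-valued representation with group laws $\nu_z$ is given by
$$D(\tilde X,Z)^2=\iint \mathcal W_2^2(\nu_z,\nu_{z'})\,d\lambda(z)\,d\lambda(z').$$

**Problem 1 (Pareto frontier).** For $\delta\ge0$, find
$$U(\delta)=\sup\big\{\operatorname{Var}(X)-\mathbb E|X-\tilde X|^2:\ D(\tilde X,Z)\le\delta\big\}.$$

Here $\operatorname{Var}$ is the trace of the covariance. Taking $X$ to be a regression function gives the post-processing trade-off studied in [26].

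For a response $Y$, let $\mathcal C(Y|R)=\operatorname{Cov}(\mathbb E(Y|R))$ be the covariance explained by $R$. The least squared error attainable from $R$ is $\operatorname{Var}(Y)-\operatorname{tr}\mathcal C(Y|R)$.

**Problem 2 (One representation for all linear tasks).** Find a fair $R$ and the largest $\kappa$ such that
$$\mathcal C(Y|R)\succeq\kappa\,\mathcal C(Y|R')$$
for every response of the form $\mathbb E(Y|X,Z)=b_Z+FX$ and every fair $R'$.

The competitor $R'$ may depend on the task. In particular, it may be the optimal post-processed predictor.

### 1.2 Challenges and Contributions

There are three obstacles.

1. Gelbrich's inequality [14] shows that Gaussian groups are the best case. It gives no bound in the opposite direction, and for general distributions the ratio can be arbitrarily small.
2. One coupling of the groups must serve every direction in $\mathbb R^d$. Optimal transport controls only a sum over directions.
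3. Generic constructions deteriorate with the number of groups. For example, one can release the true record together with an independent decoy from each other group. With a common covariance, this retains the fraction $\sum_z\lambda(\{z\})^2$ of the within-group variance.

Our results are as follows.

1. Theorem 3.1 shows that Brenier's map from a Gaussian to a log-concave measure is mostly linear. Theorem 3.2 converts this into one coupling with correlation above $\sqrt{4/5}$ in every direction.
2. Theorem 4.1 proves $\frac45U^G(\delta)\le U(\delta)\le U^G(\delta)$, where $U^G$ is the frontier for Gaussian groups with the same means and covariances. No condition number enters.
3. Theorem 5.1 achieves $\kappa=4/5$ in Problem 2 when the covariance is common. Theorem 5.2 treats arbitrary covariances: any fair representation of any population with the same two moments can be matched up to the factor $4/5$.
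4. Theorem 5.3 shows that the optimal constants are at most $0.816$, and that Gaussian outputs are minimax optimal for the groupwise error.
5. Section 6 computes the encoder from $O(\log d)$ two-marginal couplings per group.

For centrally symmetric groups, the interval $[4/5,\,0.816]$ becomes $[15/16,\,3/\pi]$.

### 1.3 Earlier Work and Scope

Lechner et al. [19] proved impossibility results for task-agnostic fair representations. Strack and Yang [24] showed that maximally informative signals independent of $Z$ are in general not unique. Lemma 5.2 of [26] asserts that the barycenter generates the finest sigma-algebra independent of $Z$, which would give $\kappa=1$. Theorem 5.3 shows that this fails even for isotropic log-concave groups. Theorem 5.1 can be read as a valid replacement.

The analytic method has a history of its own. Differentiating the Monge–Ampère equation twice underlies Caffarelli's contraction theorem [7], and integrated versions were developed by Kolesnikov [18] and by Klartag and Kolesnikov [16]. Symmetry of the third derivatives is also central to recent work on moment maps [8, 21]. We claim no novelty for this method. To our knowledge, the bounds in Theorems 3.1 and 3.2 and their consequences are new.

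The closest dimension-free results are the slicing theorem [17], the Kannan–Lovász–Simonovits theorem [5, 6], and the sharp entropy bound [23]. Section 6 shows that the sharp entropy bound leads to the fraction $e/2\pi\approx0.43$. Our proof of $4/5$ uses none of these results.

We do not determine the exact constant. Our multiplicative guarantees concern linear tasks, and the encoders use the group laws. The polynomial-time encoder attains $e/2\pi$ rather than $4/5$.

### 1.4 Setting and Notation

The sensitive variable and all representations take values in Polish spaces, and $X$ and $Y$ are square-integrable. Unless stated otherwise, the law $\mu_z$ of $X$ given $Z=z$ has a log-concave density. Its mean is $m_z$ and its covariance is $\Sigma_z\succ0$. We write
$$W=\Sigma_Z^{-1/2}(X-m_Z),\qquad c_0=\sqrt{4/5}.$$
A law is *isotropic* if it has mean zero and covariance $I$. The standard Gaussian measure and its density are denoted by $\gamma$, and the normal distribution function by $\Phi$. For a matrix $K$, put $K^s=(K+K^T)/2$. The symbol $\|\cdot\|_F$ denotes the Frobenius norm of a matrix or tensor.

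### 1.5 Paper Organization

Section 2 lists the facts we use, and Section 3 constructs the coupling. Sections 4 and 5 treat Problems 1 and 2. Section 6 gives the algorithm. The remaining proofs are in the appendices.

## 2 Preliminaries on Optimal Transport

**Brenier's map** [25]. If $\mu$ has a finite second moment, then exactly one coupling of $G\sim\gamma$ and $X\sim\mu$ maximizes $\mathbb E\langle X,G\rangle$. It has the form $X=T(G)$ with $T=\nabla\varphi$ and $\varphi$ convex. If $\mu$ has a density, $T$ is invertible almost everywhere. If $\mu_n\to\mu$ in $\mathcal W_2$, the corresponding maps converge in $L^2(\gamma)$.

**Regularity** [7, 9, 12]. Suppose $\mu=e^{-V}$, where $V$ is smooth and $aI\preceq\nabla^2V\preceq bI$ with $a>0$. Then $\varphi$ is smooth and $b^{-1/2}I\preceq\nabla^2\varphi\preceq a^{-1/2}I$.

**Gelbrich's inequality** [14]. Let $\mu^G$ be the Gaussian with the mean and covariance of $\mu$. Then
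$$\mathcal W_2^2(\mu,\nu)\ge\mathcal W_2^2(\mu^G,\nu^G)=|m_\mu-m_\nu|^2+\operatorname{tr}\Sigma_\mu+\operatorname{tr}\Sigma_\nu-2\operatorname{tr}\big(\Sigma_\mu^{1/2}\Sigma_\nu\Sigma_\mu^{1/2}\big)^{1/2}.\tag{1}$$

**Hermite expansion.** For $T\in L^2(\gamma;\mathbb R^d)$, let $e_k$ be the squared norm of its Hermite component of degree $k$. Then $\operatorname{Var}(T(G))=\sum_{k\ge1}e_k$ and $e_1=\|\mathbb E\,T(G)G^T\|_F^2$. If the first two derivatives of $T$ are square-integrable, then
$$\mathbb E\|\nabla T\|_F^2=\sum_k k\,e_k,\qquad \mathbb E\|\nabla^2T\|_F^2=\sum_k k(k-1)\,e_k.\tag{2}$$

We also use the fact that linear images and convolutions preserve log-concavity.

## 3 Gaussian Coupling of Log-Concave Marginals

We first bound the nonlinear part of Brenier's map, summed over all directions. We then choose a linear change of variables under which the bound holds in each direction separately.

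### 3.1 The Linear Part of Brenier's Map

**Theorem 3.1 (Brenier's map is mostly linear).** *Let $T$ be Brenier's map from $\gamma$ to a measure $\mu$ with a log-concave density. Then*
$$e_1\ge\sum_{k\ge2}k(3k-4)\,e_k=4e_2+15e_3+32e_4+\cdots.\tag{3}$$
*Consequently $e_1>\frac45\operatorname{Var}(\mu)$. If $\mu$ is even, then $e_1\ge\frac{15}{16}\operatorname{Var}(\mu)$.*

**Proof.** Assume first that $\mu=e^{-V}$ satisfies the regularity hypothesis of Section 2. Put $J=\nabla^2\varphi$ and let $J^{ij}$ be the entries of $J^{-1}$. Subscripts on functions denote derivatives, and repeated indices are summed.

*Step 1: an equation for $J$.* The change of variables formula reads
$$V(\nabla\varphi)=\tfrac12|x|^2+\log\det J+\text{const}.$$
Differentiating gives
$$V_i(\nabla\varphi)\,\varphi_{ik}=x_k+J^{ij}\varphi_{ijk}.\tag{4}$$
Define $Lf=J^{ij}f_{ij}-V_i(\nabla\varphi)f_i$. By (4),
$$\partial_i(\gamma J^{ij})=-\gamma J^{jk}(x_k+J^{il}\varphi_{ilk})=-\gamma V_j(\nabla\varphi).$$
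Hence $Lf=\gamma^{-1}\partial_i(\gamma J^{ij}f_j)$. Differentiating (4) once more, with $L$ acting entrywise, we obtain
$$LJ=J\,\nabla^2V(\nabla\varphi)\,J+Q-I\succeq Q-I,\qquad Q_{kl}=\operatorname{tr}\big(J^{-1}\partial_kJ\,J^{-1}\partial_lJ\big).\tag{5}$$

*Step 2: testing against $J^2$.* Let $\chi$ be a smooth, compactly supported cutoff with $0\le\chi\le1$, equal to one on the ball of radius $r$, and with $|\nabla\chi|\le1/r$. Pair (5) with $\chi^2J^2\succeq0$ and integrate by parts against $\gamma$. This gives
$$\mathbb E[\chi^2\Theta]\le\mathbb E\|J\|_F^2-2\,\mathbb E\big[\chi\,\chi_iJ^{ij}\operatorname{tr}(J^2\partial_jJ)\big],\tag{6}$$
where
$$\Theta=\operatorname{tr}(J^2Q)+J^{ij}\operatorname{tr}\big(\partial_i(J^2)\,\partial_jJ\big).$$
At a fixed point, choose orthonormal coordinates in which $J=\operatorname{diag}(s_1,\dots,s_d)$. Then
$$\Theta=\sum_{i,j,k}\varphi_{ijk}^2\left(\frac{s_k^2}{s_is_j}+\frac{s_i+s_j}{s_k}\right).$$
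The tensor $\varphi_{ijk}$ is symmetric, so we may average the bracket over cyclic permutations of $(i,j,k)$. The three terms of the first kind have product one, so their average is at least $1$. The terms of the second kind have average at least $2$, because $t+1/t\ge2$. Therefore
$$\Theta\ge3\|\nabla J\|_F^2.$$

Put $I_r=\mathbb E[\chi^2\|\nabla J\|_F^2]$, which is finite. Since $J$ and $J^{-1}$ are bounded, (6) and the Cauchy–Schwarz inequality give
$$3I_r\le\mathbb E\|J\|_F^2+Cr^{-1}\sqrt{I_r},$$
with $C$ independent of $r$. Letting $r\to\infty$ yields
$$3\,\mathbb E\|\nabla J\|_F^2\le\mathbb E\|J\|_F^2 .\tag{7}$$
By (2), this says $\sum_{k\ge1}k(3k-4)e_k\le0$, which is (3).

*Step 3: the general case.* Let $\mu_n$ have density proportional to $\big(\mu*N(0,I/n)\big)(y)\,e^{-|y|^2/2n}$. Its potential is smooth, with Hessian between $I/n$ and $(n+1/n)I$. Moreover $\mu_n\to\mu$ in $\mathcal W_2$. Each $e_k$ therefore converges, and Fatou's lemma gives (3) for $\mu$.

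In particular, $e_1\ge4\sum_{k\ge2}e_k$. Equality would force $e_k=0$ for $k\ge3$, making $\varphi$ a convex polynomial of degree at most three. Such a polynomial has degree at most two. Then $e_2=0$ and so $e_1=0$, which is impossible because $\mu$ has a density. This proves the strict bound.

If $\mu$ is even, uniqueness makes $T$ odd. Then $e_2=0$ and $e_1\ge15\sum_{k\ge2}e_k$. ∎

### 3.2 From the Trace to Every Direction

Let $\mu$ be isotropic. Let $\mathcal K$ be the set of matrices $\mathbb E[WG^T]$ over all couplings of $W\sim\mu$ and $G\sim\gamma$. This set is compact and convex, and it contains $0$. For symmetric $A$, define
$$\ell(A)=\max_{K\in\mathcal K}\operatorname{tr}(AK)=\max\ \mathbb E\langle AW,G\rangle .$$

**Definition 3.1 (Gaussian correlation).**
$$\rho(\mu)=\max_{K\in\mathcal K}\lambda_{\min}(K^s)=\min_{A\succeq0,\ \operatorname{tr}A=1}\ell(A).\tag{8}$$

The two expressions agree by the minimax theorem.

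**Theorem 3.2 (One coupling for all directions).** *Let $\mu$ be isotropic and log-concave.*

1. *We have $\rho(\mu)^2>4/5$. If $\mu$ is even, then $\rho(\mu)^2\ge15/16$.*
2. *For every $0<c<\rho(\mu)$ there is an almost everywhere invertible map $\Gamma$ such that $\Gamma(W)\sim\gamma$ and the matrix $K=\mathbb E[W\Gamma(W)^T]$ is symmetric with $K\succ cI$.*

**Proof.** We use two observations.

(a) If $K$ attains $\ell(A)$, then $AK$ is symmetric. Indeed, rotating $G$ shows that $KO\in\mathcal K$ for every orthogonal $O$. Thus $O\mapsto\operatorname{tr}(AKO)$ is maximal at $I$, and its derivative there vanishes.

(b) If $A\succ0$, $\Omega$ is antisymmetric and $A\Omega$ is symmetric, then $\Omega=0$. In an eigenbasis of $A$, the hypothesis reads $(a_i+a_j)\Omega_{ij}=0$.

For part 1, write $\rho=\rho(\mu)\ge0$. Let $K$ and $A$ attain the two sides of (8), and let $(W,G)$ realize $K$. Then
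$$\rho\le\operatorname{tr}(AK)\le\ell(A)=\rho .$$
So $K$ attains $\ell(A)$, and $\operatorname{tr}(A(K^s-\rho I))=0$.

Let $\Pi$ be the orthogonal projection onto the range $E$ of $A$. Since $K^s-\rho I\succeq0$, on $E$ we have $\Pi K\Pi=\rho I+\Omega$ with $\Omega$ antisymmetric. By (a), $A\Pi K\Pi=\Pi AK\Pi$ is symmetric. Then (b), applied on $E$, gives $\Omega=0$.

Every coupling of the laws of $AW$ and $\Pi G$ extends by gluing to a coupling of $\mu$ and $\gamma$. The pair $(AW,\Pi G)$ is therefore optimal, and $AW=T(\Pi G)$ for Brenier's map $T$ on $E$. The target has a log-concave density on $E$ and variance $\operatorname{tr}A^2$. It is even if $\mu$ is. Finally,
$$e_1=\|A\Pi K\Pi\|_F^2=\rho^2\operatorname{tr}A^2.$$
Theorem 3.1 now gives part 1.

For part 2, minimize
$$\ell(A)-c\operatorname{tr}A-\log\det A\qquad\text{over }A\succ0.$$
The objective is at least $(\rho-c)\operatorname{tr}A-\log\det A$, so a minimizer exists. For $A\succ0$ the optimal coupling is unique and is given by $G=\Gamma(W):=T^{-1}(AW)$. Hence the convex function $\ell$ is differentiable at $A$, with gradient $K^s$. Stationarity gives $K^s=cI+A^{-1}$. Since $AK^s$ is symmetric, (a) and (b) show that $K=cI+A^{-1}$. ∎

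**Corollary 3.1 (Fair Gaussian encoder).** *There is a measurable function $\Gamma=\Gamma(X,Z)$ with the following properties.*

1. *$\Gamma\sim\gamma$ and $\Gamma\perp Z$, and $X$ is almost surely a function of $(\Gamma,Z)$.*
2. *For $\lambda$-a.e. $z$, the matrix $K_z=\mathbb E[W\Gamma^T|Z=z]$ is symmetric and $K_z\succ c_0I$.*
3. *Let $\xi\sim\gamma$ be independent noise and put $G=c_0K_Z^{-1}\Gamma+(I-c_0^2K_Z^{-2})^{1/2}\xi$. Then $G\sim\gamma$, $G\perp Z$ and $\mathbb E[WG^T|Z]=c_0I$.*

**Proof.** Apply Theorem 3.2 in each group with $c=c_0$. Joint measurability is shown in Appendix A. Part 3 follows by computing covariances given $Z$. ∎

The same coupling gives a converse to (1).

**Corollary 3.2 (Reverse Gelbrich inequality).** *If $\mu$ and $\nu$ have log-concave densities, then*
$$\mathcal W_2^2(\mu,\nu)\le|m_\mu-m_\nu|^2+\operatorname{tr}\Sigma_\mu+\operatorname{tr}\Sigma_\nu-\tfrac65\operatorname{tr}\big(\Sigma_\mu^{1/2}\Sigma_\nu\Sigma_\mu^{1/2}\big)^{1/2}.$$
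*If $\mu$ is also isotropic, then $\mathcal W_2^2(\mu,\gamma)\le(2-2c_0)d<0.212\,d$.*

**Proof.** Choose an orthogonal $O$ such that $P=\Sigma_\mu^{1/2}\Sigma_\nu^{1/2}O$ is positive definite. Then $P=(\Sigma_\mu^{1/2}\Sigma_\nu\Sigma_\mu^{1/2})^{1/2}$. Represent the two laws as $m_\mu+\Sigma_\mu^{1/2}W$ and $m_\nu+\Sigma_\nu^{1/2}OW'$ with $W,W'$ isotropic.

Couple $W$ and $W'$ to one Gaussian $G$ by Theorem 3.2. Both $W-c_0G$ and $W'-c_0G$ have covariance at most $I/5$. Hence $\mathbb E|P^{1/2}(W-W')|^2\le\frac45\operatorname{tr}P$, which means $\mathbb E\langle W,PW'\rangle\ge\frac35\operatorname{tr}P$. This proves the first claim. The second follows from $\mathbb E\langle W,G\rangle\ge c_0d$. ∎

## 4 Two-Moment Characterization of the Pareto Frontier

Let $U^G$ be the value of Problem 1 after each $\mu_z$ is replaced by $N(m_z,\Sigma_z)$.

**Theorem 4.1 (Four-fifths law for the frontier).** *For every $\delta\ge0$,*
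$$\tfrac45\,U^G(\delta)\le U(\delta)\le U^G(\delta).$$
*The lower bound is obtained, for all $\delta$, from groupwise affine functions of the same encoder $\Gamma$.*

**Proof.** Translate so that $\mathbb EX=0$. The utility of $\tilde X$ is then $2\mathbb E\langle X,\tilde X\rangle-\mathbb E|\tilde X|^2$. Let $\tilde X$ have group means $a_z$ and covariances $S_z$, and put $P_z=(\Sigma_z^{1/2}S_z\Sigma_z^{1/2})^{1/2}$. By (1), its utility is at most $u_1+u_2$, where
$$u_1=\int\big(2\langle m_z,a_z\rangle-|a_z|^2\big)d\lambda,\qquad u_2=\int\big(2\operatorname{tr}P_z-\operatorname{tr}S_z\big)d\lambda .$$
Also by (1), the disparity of $\tilde X$ is at least that of the family $N(a_z,S_z)$.

For Gaussian groups, affine maps attain both bounds. Thus $U^G(\delta)$ is the supremum of $u_1+u_2$ over Gaussian families of disparity at most $\delta$. In particular $U\le U^G$.

Conversely, take such a family. Its squared disparity is the sum of a term in the means and a term in the covariances. If $u_1<0$, replacing all $a_z$ by zero raises the utility and does not raise the disparity. So we may assume $u_1\ge0$. Define
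$$\tilde X=a_Z+c_0\,\Sigma_Z^{-1/2}P_Z\,\Gamma .\tag{9}$$
Its group laws are $N(a_z,c_0^2S_z)$, so its disparity is at most $\delta$. Its utility is
$$u_1+\int\big(2c_0\operatorname{tr}(P_zK_z)-c_0^2\operatorname{tr}S_z\big)d\lambda\ \ge\ u_1+c_0^2u_2\ \ge\ \tfrac45(u_1+u_2).\qquad∎$$

Let $\bar\Sigma$ be the covariance of the barycenter of the laws $N(m_z,\Sigma_z)$. This is the covariance of the pseudo-barycenter of [26].

**Corollary 4.1 (Barycenter versus pseudo-barycenter).** *The Wasserstein barycenter $\bar\mu$ of the groups satisfies*
$$\tfrac45\operatorname{tr}\bar\Sigma\le\operatorname{Var}(\bar\mu)\le\operatorname{tr}\bar\Sigma .$$

**Proof.** Assume $\mathbb EX=0$. At $\delta=0$ the optimal $\tilde X$ has law $\bar\mu$. Optimality under translation and scaling gives $\mathbb E\tilde X=0$ and $\mathbb E\langle X,\tilde X\rangle=\mathbb E|\tilde X|^2$. Hence $U(0)=\operatorname{Var}(\bar\mu)$, and likewise $U^G(0)=\operatorname{tr}\bar\Sigma$. ∎

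**Remark 4.1 (Two groups on the line).** Take a centered unit exponential and its reflection, with equal weights. Then $\bar\Sigma=1$. The barycenter has quantile function $\frac12\log\frac u{1-u}$ and variance $\pi^2/12\approx0.822$. So the bound is nearly attained already in this example.

**Remark 4.2 (Estimation).** The formula for $u_2$ shows that $\operatorname{tr}\bar\Sigma$ is monotone and homogeneous of degree one in $(\Sigma_z)_z$. A log-concave covariance can be estimated within a factor $1\pm\varepsilon$ from $O(d/\varepsilon^2)$ samples [1]. For a fixed number of groups, that many samples per group therefore locate $\operatorname{Var}(\bar\mu)$ within a factor $\frac54+O(\varepsilon)$.

## 5 One Fair Data Representation for All Linear Tasks

### 5.1 Groups with a Common Covariance

Here the means and the shapes of the groups are arbitrary. This is the situation after the affine repair of [26], which preserves log-concavity.

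**Theorem 5.1 (Universal fair representation).** *Suppose $\Sigma_z=\Sigma$ for all $z$, and let $\tilde X=c_0\Sigma^{1/2}\Gamma$. Then $\tilde X$ is fair, $(\tilde X,Z)$ determines $X$, and*
$$\mathbb E\big[(X-m_Z-\tilde X)(X-m_Z-\tilde X)^T\,\big|\,Z\big]\preceq\tfrac15\Sigma\quad\text{almost surely.}\tag{10}$$
*For every response with $\mathbb E(Y|X,Z)=b_Z+FX$ and every fair $R'$,*
$$\mathcal C(Y|\tilde X)\succeq\tfrac45F\Sigma F^T\succeq\tfrac45\,\mathcal C(Y|R').$$

**Proof.** The first two claims follow from Corollary 3.1. Given $Z$, the second moment matrix of $W-c_0\Gamma$ is
$$(1+c_0^2)I-2c_0K_Z^s\preceq(1-c_0^2)I.$$
This proves (10).

For any fair $R$, a function of $Z$ has constant conditional expectation given $R$. Hence
$$\mathcal C(Y|R)=F\big(\Sigma-\mathbb E\operatorname{Cov}(X-m_Z|R)\big)F^T\preceq F\Sigma F^T.$$
For $R=\tilde X$, inequality (10) gives $\mathbb E\operatorname{Cov}(X-m_Z|\tilde X)\preceq\Sigma/5$. ∎

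**Remark 5.1 (Nonlinear models).** Let $\psi$ be $1$-Lipschitz. By (10), replacing $X-m_Z$ by $\tilde X$ in the model $x\mapsto\psi(Fx)$ changes its output by at most $\frac15\operatorname{tr}(F\Sigma F^T)$ in mean square. The bound holds in each group, however small the group is.

### 5.2 The Case of General Covariances

We now allow the covariances, and also the regression coefficients, to depend on the group. A *groupwise linear task* is a square-integrable response with $\mathbb E(Y|X,Z)=b_Z+F_Z(X-m_Z)$.

**Theorem 5.2 (Transfer principle).** *Let $(X',Z)$ be any population, log-concave or not, with the same $\lambda$, $m_z$ and $\Sigma_z$. For every fair representation $R'$ of $(X',Z)$ there is a fair representation $R$ of $(X,Z)$ such that*
$$\mathcal C(Y|R)\succeq\tfrac45\,\mathcal C(Y'|R')$$
*simultaneously for all groupwise linear tasks, where $Y$ and $Y'$ have the same coefficients.*

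**Proof.** Let $r=(r_i)$ be a finite or countable orthonormal basis of the centered, square-integrable functions of $R'$. Since $R'\perp Z$, it remains orthonormal given $Z$. The coordinates of $W'=\Sigma_Z^{-1/2}(X'-m_Z)$ are also orthonormal given $Z$. Therefore $B_z=\mathbb E[W'r^T|Z=z]$ has operator norm at most one. By Parseval's identity,
$$\mathcal C(Y'|R')=\bar B\bar B^T,\qquad\bar B=\mathbb E[Y'r^T]=\int F_z\Sigma_z^{1/2}B_z\,d\lambda .$$

Take $G$ from Corollary 3.1 and an independent standard Gaussian sequence $\zeta$. Define
$$R=B_Z^TG+(I-B_Z^TB_Z)^{1/2}\zeta .$$
The square root differs from $I$ by an operator of finite rank, so $R$ is well defined. Given $Z$, it is a standard Gaussian sequence, and hence it is fair. Moreover $\mathbb E[YR^T]=c_0\bar B$. Bessel's inequality gives $\mathcal C(Y|R)\succeq c_0^2\bar B\bar B^T$. ∎

In particular, take $X'$ groupwise Gaussian and let $R'$ be its pseudo-barycenter. Then one exactly fair representation of the actual data delivers, for every linear task, four fifths of what the Gaussian model predicts.

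### 5.3 Optimality

Let $\kappa^*$ be the infimum of $\rho(\mu)^2$ over isotropic log-concave laws in all dimensions.

**Theorem 5.3 (Limits of a single representation).**

1. *Allowing randomized fair $\tilde X$, the smallest universal constant that can replace $1/5$ in (10) is exactly $1-\kappa^*$. It is attained with Gaussian outputs.*
2. *Let $\eta\in\mathbb R^d$ have independent coordinates with a fixed law $\mu$ of mean zero, variance one and finite fourth moment. Let $Z$ be an independent Haar orthogonal matrix, and put $X=Z\eta$. As $d\to\infty$, uniformly over fair $R$,*
$$\tfrac1d\operatorname{tr}\mathcal C(X|R)\le\rho(\mu)^2+o(1).$$
*However, for each unit vector $u$ there is a fair $R_u$ with $\mathcal C(\langle u,X\rangle|R_u)\ge1-o(1)$, uniformly in $u$.*

**Proof.** See Appendix B. ∎

For the centered unit exponential, monotone coupling and Gaussian integration by parts give
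$$\rho(\mu)^2=\Big(\int_{\mathbb R}\frac{\gamma(x)^2}{1-\Phi(x)}\,dx\Big)^2\approx0.8158 .$$
The groups in part 2 are then isotropic and log-concave. Thus $\kappa^*$ and the optimal constants in Theorem 4.1, Corollary 4.1, Theorem 5.1 and Theorem 5.2 all lie in $[0.8,\,0.816]$. We conjecture that the exponential value is the correct one.

For centrally symmetric groups, Theorem 3.2 lets us replace $4/5$ by any number below $15/16$. The uniform law on an interval has $\rho^2=3/\pi$, which gives the corresponding upper bound.

For a standardized Bernoulli law with parameter $p$, we have $\rho=\gamma(\Phi^{-1}(p))/\sqrt{p(1-p)}$. This tends to zero with $p$, so no positive constant holds without an assumption on the groups.

## 6 Algorithm Design

The utility bounds in Theorems 4.1 and 5.1 use only two properties of the encoder: its output is standard Gaussian in every group, and $K_z^s\succeq cI$. With $c_0$ replaced by $c>0$, they give the fraction $c^2$. The following algorithm builds such an encoder for each group separately, without computing a barycenter.

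**Algorithm 1 (Balanced Gaussian encoder for one group).**

*Input:* an accuracy $\varepsilon\in(0,1)$, and a routine $\mathrm{Couple}(A)$ that returns an encoder $W\mapsto G$ with $G\sim\gamma$.

*Step 1.* For $t=1,\dots,N=\lceil\varepsilon^{-2}\log(2d)\rceil$:

- Set $A_t\propto\exp(-\varepsilon\sum_{j<t}M_j)$, normalized so that $\operatorname{tr}A_t=1$.
- Let $\Gamma_t=\mathrm{Couple}(A_t)$, with cross-covariance $K_t$.
- Estimate $K_t^s$ within $\varepsilon$ in operator norm, by a symmetric matrix $M_t$ of norm at most one.

*Step 2.* To encode a record, draw $t$ uniformly and compute $\Gamma_t(W)$.

*Step 3.* Apply the affine map in (9) or in Theorem 5.1.

We consider two routines. The *Brenier routine* returns the optimal coupling for $\ell(A)$.

The *triangular routine* works in an eigenbasis of $A$, ordered by decreasing eigenvalue. For each $i$, it draws $n$ samples from the law of $W_i$ given $W_1,\dots,W_{i-1}$ and counts the number $n_i$ that fall below $W_i$. It outputs $\Phi^{-1}\big((n_i+\omega_i)/(n+1)\big)$, where the $\omega_i$ are independent and uniform on $[0,1]$. This combines the Knothe–Rosenblatt repair used in [15] with randomized ranks, as in [11].

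Let $h$ denote differential entropy, and let $\beta>0$ satisfy
$$h(\mu)\ge h(\gamma)+j\log\beta\quad\text{for every }j\text{ and every isotropic log-concave }\mu\text{ on }\mathbb R^j.\tag{11}$$
Such a constant exists by [17]. The sharp bound $h(\mu)\ge j$ of [23] gives $\beta=\sqrt{e/2\pi}$.

**Theorem 6.1 (Guarantees for Algorithm 1).** *The output of Step 2 is exactly standard Gaussian, whatever the estimates $M_t$. If the estimates are accurate, its cross-covariance $K$ satisfies:*

1. *$K^s\succeq(c_0-4\varepsilon)I$ with the Brenier routine;*
2. *$K^s\succeq(\beta-5\varepsilon)I$ with the triangular routine, for some $n$ depending only on $\varepsilon$.*

*In the second case, each record requires $nd$ conditional samples. For fixed $\varepsilon$ and failure probability, Step 1 requires polynomially many samples and arithmetic operations in $d$.*

**Proof.** See Appendix C. ∎

**Remark 6.1 (Sampling).** Each conditional sample is one coordinate of a draw from a log-concave density on an affine subspace. Under the usual oracle assumptions, such draws can be approximated in polynomial time [22]. If each draw has total variation error at most $\tau$, the output in every group is within $nd\tau$ of $\gamma$ in total variation.

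## Appendix A: Proof of Results in Section 3

**Measurability in Corollary 3.1.** Consider the pairs $(z,\pi)$ satisfying three conditions:

- $\pi$ couples the law of $W$ in group $z$ with $\gamma$;
- its cross-covariance is symmetric and exceeds $c_0I$;
- each of the two variables is almost surely a function of the other.

The last condition says that $\inf_f\mathbb E_\pi|G-f(W)|^2=\inf_f\mathbb E_\pi|W-f(G)|^2=0$, where $f$ ranges over bounded Lipschitz maps. Both infima are upper semicontinuous in $\mathcal W_2$. The set of such pairs is therefore Borel, and its sections are nonempty by Theorem 3.2.

The Jankov–von Neumann theorem gives a $\lambda$-measurable selection $\pi_z$. Under the joint law $\pi_z\,d\lambda(z)$, take $\Gamma=\mathbb E(G|W,Z)$. Its inverse given $Z$ is $\mathbb E(W|G,Z)$. ∎

## Appendix B: Proof of Results in Section 5

**Lemma B.1 (Rotated products).** *Let $\mu$ be isotropic on $\mathbb R^p$ with finite fourth moments, and let $A$ attain the minimum in (8). Let $\eta=(\eta_1,\dots,\eta_n)\sim\mu^{\otimes n}$, put $d=np$, and let $\mathbf A=\operatorname{diag}(A,\dots,A)$. Let $X=Z\eta$, where $Z$ is Haar orthogonal and independent of $\eta$. Then, as $n\to\infty$, uniformly over square-integrable $\tilde X\perp Z$,*
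$$\mathbb E\big|\mathbf A^{1/2}Z^T(X-\tilde X)\big|^2\ge n\big(1-\rho(\mu)^2-o(1)\big).$$

**Proof.** Put $\rho=\rho(\mu)$, $H=Z^T\tilde X$ and $\sigma^2=\mathbb E|\tilde X|^2/d$. Since $\tilde X\perp Z$, we can write $H=|\tilde X|\theta$, with $\theta$ uniform on the sphere and independent of $|\tilde X|$. Hence
$$\mathbb E\langle\mathbf AH,H\rangle=\sigma^2n,\qquad \mathbb E\langle\mathbf A\eta,\eta\rangle=n.$$
Let $r$ have the chi distribution with $d$ degrees of freedom, independently of everything else. Then $g=r\theta=(g_1,\dots,g_n)$ is standard Gaussian.

Let $\nabla\varphi$ be Brenier's map from the Gaussian on $\mathbb R^p$ to the law of $A\eta_1$. Young's inequality gives
$$\langle\mathbf A\eta,g\rangle\le\Psi:=\sum_i\varphi^*(A\eta_i)+\sum_i\varphi(g_i),\qquad\mathbb E\Psi=n\rho .$$
We have $\nabla\varphi\in L^4(\gamma)$, and $\varphi\in L^2(\gamma)$ by the Gaussian Poincaré inequality. The variable $\varphi^*(A\eta_1)$ has the law of $\langle g_1,\nabla\varphi(g_1)\rangle-\varphi(g_1)$, so it is also square-integrable. Each of the two sums has i.i.d. terms. Therefore $\|\Psi\|_2\le n\rho+O(\sqrt n)$.

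Since $r$ is independent of $(\eta,\tilde X,\theta)$,
$$\mathbb Er\cdot\mathbb E\langle\mathbf A\eta,H\rangle=\mathbb E\big[|\tilde X|\langle\mathbf A\eta,g\rangle\big]\le\sigma\sqrt d\,\|\Psi\|_2 .$$
Because $\mathbb Er/\sqrt d\to1$, this gives $\mathbb E\langle\mathbf A\eta,H\rangle\le\sigma n(\rho+o(1))$. Hence
$$\mathbb E|\mathbf A^{1/2}(\eta-H)|^2\ge n\big(1-2\sigma(\rho+o(1))+\sigma^2\big).$$
Minimizing over $\sigma$ finishes the proof. ∎

**Proof of Theorem 5.3.** By (8), every whitened group has a Gaussian coupling with $K^s\succeq\sqrt{\kappa^*}I$. Select these couplings measurably as in Appendix A. The proof of (10) then gives the constant $1-\kappa^*$.

Conversely, suppose (10) can always be achieved with a constant $\alpha$. Apply it to the population of Lemma B.1 with $\mu$ log-concave, and take the trace against $Z\mathbf AZ^T$. This gives $\alpha\ge1-\rho(\mu)^2-o(1)$. Hence $\alpha\ge1-\kappa^*$, which proves part 1.

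For part 2, take $p=1$ and $\tilde X=\mathbb E(X|R)$ in the lemma. Its left side equals $d-\operatorname{tr}\mathcal C(X|R)$, which gives the first claim.

Next, $\langle u,X\rangle=\langle Z^Tu,\eta\rangle$, and $Z^Tu$ is uniform on the sphere. Its largest coordinate in absolute value tends to zero in probability. By Lindeberg's theorem and equality of second moments, the conditional law of $\langle u,X\rangle$ tends to $N(0,1)$ in $\mathcal W_2$, in probability. The squared distance is at most $2$, so it also tends to zero in mean.

Let $R_u$ be the standard Gaussian variable coupled monotonically to $\langle u,X\rangle$ in each group. It is fair, and $\mathbb E(\langle u,X\rangle-R_u)^2\to0$ at a rate independent of $u$. ∎

## Appendix C: Proof of Results in Section 6

**Proof of Theorem 6.1.** Suppose the routine guarantees $\operatorname{tr}(A_tK_t)\ge c$. The matrix multiplicative weights bound [4] states that
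$$\sum_t\operatorname{tr}(A_tM_t)\le\lambda_{\min}\Big(\sum_tM_t\Big)+\varepsilon N+\frac{\log d}\varepsilon .$$
Thus $N^{-1}\sum_tM_t\succeq(c-3\varepsilon)I$, and so $K^s\succeq(c-4\varepsilon)I$. A mixture of encoders with output law $\gamma$ again has output law $\gamma$. For the Brenier routine, Theorem 3.2 allows $c=c_0$.

For the triangular routine, let $q_i$ be the conditional distribution function of $W_i$ given $W_{<i}$, evaluated at $W_i$. Put $G_i=\Phi^{-1}(q_i)$. Then $G\sim\gamma$ and $G_i\perp W_{<i}$. Given $W_{<i}$, we can write $W_i=f_i(G_i)$ with $f_i$ increasing and continuously differentiable. Integration by parts and a change of variables give
$$\mathbb E[W_iG_i]=\mathbb Ef_i'(G_i),\qquad\mathbb E\log f_i'(G_i)=h(W_i|W_{<i})-h(G_i).$$
Each marginal $(W_1,\dots,W_j)$ is isotropic and log-concave. By Jensen's inequality, the chain rule for entropy and (11),
$$\frac1j\sum_{i\le j}\mathbb E[W_iG_i]\ge\exp\frac{h(W_1,\dots,W_j)-h(G_1,\dots,G_j)}j\ge\beta .$$
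The eigenvalues of $A$ are in decreasing order, so summation by parts gives $\mathbb E\langle AW,G\rangle\ge\beta\operatorname{tr}A$.

Let $G'$ be the actual output of the routine. Given $W$, the counts $n_i$ are independent and binomial with parameters $(n,q_i)$. The pairs $(G_i,G_i')$ are therefore i.i.d., with a law that depends only on $n$. Each $n_i$ is uniform on $\{0,\dots,n\}$, so $G'\sim\gamma$ exactly.

By the law of large numbers, $G_i'\to G_i$ in probability as $n\to\infty$. Both are standard Gaussian, so the convergence also holds in $L^2$. For some $n=n(\varepsilon)$ we thus have $\operatorname{Cov}(G'-G)\preceq\varepsilon^2I$. The two cross-covariances then differ by at most $\varepsilon$ in operator norm, so $c=\beta-\varepsilon$ is valid.

Finally, $\mathbb E[|W|^2|G'|^2]=O(d^2)$, because isotropic log-concave coordinates have uniformly bounded fourth moments. By Chebyshev's inequality, $O(d^2N/(\varepsilon^2\alpha))$ encoded samples per round make all $N$ empirical cross-covariances accurate within $\varepsilon$ in Frobenius norm, with probability at least $1-\alpha$. Symmetrizing and clipping the eigenvalues to $[-1,1]$ does not increase this error. ∎
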